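\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\opt}{\texttt{OPT}}
\newcommand{\alg}{\texttt{ALG}}
\newcommand{\pl}{\texttt{LIST}}
\newcommand{\dr}{\texttt{DRAW}}
\newcommand{\pw}[1]{\langle #1\rangle}
\newcommand{\hO}{\widehat{\Omega}}

\begin{document}
\title{Order-optimal Online Pricing with Load-Oblivious Scheduling\\ in EV Charging Stations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online algorithms for electric vehicle (EV) charging usually compute a vehicle's price and schedule together, and both react to the load of the station. We ask whether the schedule has to react at all. We use the model of Bostandoost, Sun, Joe-Wong and Hajiesmaili: EVs with private values report on arrival, charging rates are small relative to capacity, and the electricity tariff is known and lies below every EV's value per unit of energy. Let $\rho$, $\delta$ and $\kappa$ measure the spreads of values, parking durations and the tariff, and let $\theta=\rho\delta\kappa$.

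We give each EV one random schedule whose distribution depends only on its own request and the fixed setup. Posted prices alone are then $O(\log 2\theta)$-competitive for social welfare, the same order as joint optimization. Under a flat tariff, a deterministic delayed start suffices. If a fixed rule instead lists $k$ schedules per request, the optimal ratio over worst-case tariffs is $\Theta(\kappa^{1/k}+\log 2\theta)$ for every $k$, where the lower bound assumes that a stay may last $\kappa^2$ slots. Finally, charging at full or average rate from arrival forces a ratio $\Omega(\log\rho\cdot\log\delta)$ even under a flat tariff. So does every deterministic one-schedule rule if requests can be booked in arbitrary order.
\end{abstract}

\section{Introduction}
A charging station with a limited grid connection has two ways to manage demand. Prices decide which vehicles are served, and schedules decide when they draw power. Bostandoost et al.~\cite{source} optimize the two jointly. For each arriving EV, their algorithm solves a water-filling problem against the load already committed, and then quotes a price for the resulting schedule. They state a logarithmic competitive ratio for this algorithm.

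The two controls ask different things of the equipment. A price only has to be displayed. A load-dependent schedule requires a charger that follows whatever power profile the station computes. A simpler system would run a preset program, selected from the driver's departure time, energy demand and the published tariff. This leads to our question: \emph{how much welfare is lost if schedules are chosen without looking at the load, and only prices respond to it?}

There are two reasons to expect a loss. Preset programs can pile up in the same slots while other slots stay idle. Also, a vehicle should use the cheapest slots when the station is empty and avoid them when they are crowded, and a preset program cannot tell these situations apart. We show that both effects are real, and that suitable random programs overcome both at a constant-factor loss in the worst-case ratio.

Section~\ref{sec:model} gives the model. Section~\ref{sec:results} presents the algorithms and theorems, together with the proofs of the lower bounds. Section~\ref{sec:analysis} proves the upper bounds. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss related work and conclude.

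\subsection{Contributions}
We call a schedule that is produced without knowledge of other EVs a \emph{plan}. The following results hold under the assumptions of Section~\ref{sec:model}, where $\rho,\delta,\kappa$ and $\theta=\rho\delta\kappa$ are defined. The benchmark is always the offline optimum with unrestricted schedules.

First, one random plan per EV suffices for a ratio of $O(\log 2\theta)$. Under a flat tariff the plan is a deterministic \emph{timer}: wait for half of the stay, or less if the rate limit requires it, and then charge at a constant rate until departure.

Second, we determine the value of a short list. If a fixed rule lists $k$ plans per request and the operator picks one, a ratio of $O(\kappa^{1/k}+\log2\theta)$ is achievable deterministically. When stays can last $\kappa^2$ slots, this is optimal for every $k$ up to an absolute constant.

Third, the timer relies on both its delay and the order of arrivals. Without the delay, or with advance bookings in arbitrary order and one deterministic plan, the sum $\log\rho+\log\delta$ is replaced by a lower bound of order $\log\rho\cdot\log\delta$.

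\begin{table}[h]
\centering\small
\caption{Competitive ratios under different restrictions on scheduling. The lower bounds for general tariffs assume $D^{\max}\ge\kappa^2$.}
\begin{tabular}{|l|l|l|l|}
\hline
&\textbf{Scheduling}&\textbf{Tariff}&\textbf{Ratio}\\\hline\hline
\cite{source}&Depends on the load&General&$O(\log2\theta)$\\\hline
This work&One random plan&General&$\Theta(\log2\theta)$\\
&$k$ fixed plans&General&$\Theta(\kappa^{1/k}+\log2\theta)$\\
&Timer&Flat&$\Theta(\log2\rho+\log2\delta)$\\
&Full or average rate from arrival&Flat&$\Omega(\log2\rho\cdot\log2\delta)$\\
&One fixed plan, advance bookings&Flat&$\Omega(\log2\rho\cdot\log2\delta)$\\\hline
\end{tabular}
\end{table}

\subsection{The Significance of the Theoretical Results}
Once every EV has a plan, the operator faces an online packing problem, and exponential prices~\cite{aap,bn} compete with the best selection \emph{of those plans}. However, that selection can be a logarithmic factor worse than the true optimum. Composing the two losses gives a product of logarithms, and Theorem~\ref{thm:product} shows that the product does occur for the most familiar plans.

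Our analysis avoids the composition. With delayed starts, the bookings visible at any moment vary slowly in the distant future. An EV that finds its own plan expensive is therefore close to a long congested interval, and any other schedule for that EV must deliver much energy near this interval. This lets us charge the cost of the plan directly to the capacity used by the optimum.

The results concern orders of growth. Our constants are large, and we do not improve the leading constants known for load-dependent scheduling or for inflexible jobs.

\section{Problem Statement}\label{sec:model}
Time is a finite range of integer slots, and $[a,d)$ denotes $\{a,\dots,d-1\}$. The station can deliver $C$ units of energy per slot and pays $p_t$ per unit in slot $t$. EV $n$ reports a window $W_n=[a_n,d_n)$ of length $D_n$, a demand $E_n>0$ and a rate limit $R_n\ge E_n/D_n$. A \emph{schedule} for it is a vector $y\in[0,R_n]^{W_n}$ with $\sum_t y_t=E_n$. Its value $v_n$ is private, and it accepts a posted price $\xi_n$ exactly when $\xi_n\le v_n$. We write $y(A)=\sum_{t\in A}y_t$ and $\|y\|=\sum_ty_t$. Logarithms are to base $2$.

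\noindent\textbf{Offline social welfare maximization problem.}
Serving EV $n$ with schedule $y$ creates welfare $V_n(y)=v_n-\sum_tp_ty_t$. The offline problem selects a set of EVs and a schedule for each, with total load at most $C$ in every slot. Its maximum welfare is $\opt$.

\noindent\textbf{Online problem.}
The tariff, the capacity and the bounds below form the known \emph{setup}. For each request in turn, the operator posts a price, possibly $+\infty$, and fixes the schedule if the EV accepts. Let $\alg$ be the resulting welfare. An algorithm is $c$-competitive if $\opt\le c\,\mathbb E[\alg]$ for every admissible tariff and every request sequence fixed in advance. We study two restricted classes.
\begin{itemize}
\item A \emph{$k$-plan algorithm} has a deterministic rule that maps the setup and a request to a list of at most $k$ schedules. Each admitted EV is served by one schedule on its list.
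\item A \emph{one-draw algorithm} draws one schedule for each EV, independently, from a distribution determined by the setup and that EV's request. The operator sees the draw and chooses only the price.
\end{itemize}
In both classes, prices may depend on the whole history.

\noindent\textbf{Assumptions.}
These are the conditions of~\cite{source}, with the arrival order made explicit and the small-rate condition made quantitative.

\begin{assumption}[Bounded parameters]\label{as:bounds}
We have $v_n/E_n\in[L,U]$ and $0\le p^{\min}\le p_t\le p^{\max}<L$. Also $D^{\min}\le D_n\le D^{\max}$, where both bounds are positive integers.
\end{assumption}
Define
\[
\rho=\frac{U-p^{\max}}{L-p^{\max}},\qquad \delta=\frac{D^{\max}}{D^{\min}},\qquad \kappa=\frac{L-p^{\min}}{L-p^{\max}},\qquad\theta=\rho\delta\kappa .
\]
A flat tariff has $\kappa=1$. For $p^{\min}=0$, the parameter $\theta_0=U\delta/(L-p^{\max})$ of~\cite{source} equals $(\rho+\kappa-1)\delta$, so $\theta_0\le\theta\le\theta_0^2$. Put
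\[
K=\lfloor\log\kappa\rfloor+1,\qquad M=\lceil\log(2\rho\delta)\rceil,\qquad m=K+M=\Theta(\log2\theta).
\]
\begin{assumption}[Small rates]\label{as:small}
$R_n\le C/(16m)$ for every $n$.
\end{assumption}
\begin{assumption}[Requests on arrival]\label{as:order}
$a_1\le a_2\le\cdots$.
\end{assumption}

Scale money so that $L-p^{\max}=1$. The \emph{margin} of slot $t$ is $\mu_t=L-p_t\in[1,\kappa]$, and $\mu(y)=\sum_t\mu_ty_t$. With $\beta_n=v_n/E_n-L\in[0,\rho-1]$, every schedule satisfies
\begin{equation}\label{eq:value}
V_n(y)=\beta_nE_n+\mu(y),\qquad E_n\le\mu(y)\le V_n(y)\le\rho\kappa E_n .
\end{equation}

\section{Algorithms and Results}\label{sec:results}
\subsection{Online Posted Pricing with Preset Plans}
Fix an integer $k\ge1$ and set
\[
b=\lceil K/k\rceil+1,\qquad r=2^b,\qquad J=\lfloor k^2/(K+k)\rfloor .
\]
Then $2^{K/k}\le r\le8\kappa^{1/k}$. Partition the slots into \emph{bands} $B_i=\{t:2^i\le\mu_t<2^{i+1}\}$ for $0\le i<K$. Partition them more coarsely into \emph{tiers} $S_j=\{t:r^j\le\mu_t<r^{j+1}\}$ for $0\le j<\lceil K/b\rceil$. Write $\lambda(B_i)=2^i$ and $\lambda(S_j)=r^j$. The \emph{late half} of a set of $s$ slots consists of its last $\lceil s/2\rceil$ slots.

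\noindent\textbf{The plans.}
Consider a request, omitting its index. A tier $S\ne S_0$ is \emph{ample} if $R|W\cap S|\ge2E$, and \emph{scarce} otherwise. A \emph{scarce band} is a band that meets $W$ and lies in a scarce tier. Rank the scarce bands by non-increasing weight $\lambda(B)R|W\cap B|$, and let $G_N$ be the total weight of the first $N$. All ties are broken by a fixed rule. The list contains three kinds of plans.
\begin{enumerate}
\item The \emph{timer} $y^0$ waits for $\sigma$ slots and then charges at rate $x$, where
\[
q=\max\{\lceil E/R\rceil,\lceil D/2\rceil\},\qquad \sigma=D-q,\qquad x=E/q .
\]
\item For each ample tier $S$, the \emph{tier plan} spreads $E$ evenly over the late half of $W\cap S$.
\item There is a \emph{band plan} $y^N$ for each $N\in\{1,2,4,\dots,2^J\}$ that does not exceed the number of scarce bands. Let $z^N$ equal $R$ on the late half of $W\cap B$ for each of the first $N$ scarce bands $B$, and $0$ elsewhere. Then $y^N$ is a schedule that maximizes $\mu(y)$ subject to $y\le\max\{y^0,z^N\}$ in every slot.
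\end{enumerate}
If $k=1$ or the tariff is flat, there is only one tier, and the list consists of the timer alone.

\noindent\textbf{The ledgers.}
The operator records slightly padded bookings. For $u\ge1$, let $\pw u$ be the largest power of two that is at most $u$. A \emph{ledger} is a function $w:\mathbb Z\to[0,\infty)$, initially zero, with a \emph{mesh} $g_0\in\{1,2,4,\dots\}$. Consider a window $[a,a+D)$ with $D\ge g_0$, and an integer delay $0\le\sigma\le D/2$. Their \emph{footprint} is $I=[\alpha,\alpha')$, where
\begin{equation}\label{eq:foot}
\begin{aligned}
&\alpha\text{ is }a+\sigma\text{ rounded down to a multiple of }g=\pw{\max\{g_0,\sigma/2\}},\\
&\alpha'\text{ is }a+D\text{ rounded up to a multiple of }\pw D .
\end{aligned}
\end{equation}
Thus $I\supseteq[a+\sigma,a+D)$ and $|I|\le3D$. To \emph{book} a rate is to add it to $w$ throughout $I$. Positions that are already past or that match no real slot serve only for accounting.

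The \emph{main ledger} has mesh $\pw{D^{\min}}$. In it, EV $n$ has the footprint $I_n$ given by $W_n$ and the timer's delay $\sigma_n$. Each tier or band $X$ also has its own ledger, of mesh $1$, in which the slots of $X$ are numbered consecutively in time order. If $W_n\cap X$ is nonempty, it is an interval in this numbering, and its footprint uses the delay $\lfloor|W_n\cap X|/2\rfloor$. We call $X$ \emph{closed} for EV $n$ if its ledger has already reached $C/8$ somewhere on that footprint, and \emph{open} otherwise.

The timer books $x_n$ in the main ledger. A tier plan books its rate in the ledger of its tier. A band plan books $x_n$ in the main ledger and $R_n$ in the ledger of each of its $N$ bands. A plan is \emph{available} if it books in no closed tier or band. In particular, the timer is always available.

\noindent\textbf{The prices.}
Set $\Delta_0=C/8$, $\Delta_l=C/(8K)$ for $1\le l\le K$, and $\Delta_l=C/(8M)$ for $K<l\le m$. Let $c_l=\Delta_0+\dots+\Delta_l$, so that $c_m=3C/8$. With $w$ the current main ledger, define
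\begin{equation}\label{eq:fee}
\phi(u)=\sum_{0\le l\le m:\ c_l\le u}2^l,\qquad F_n=x_n\sum_{t\in I_n}\phi(w_t).
\end{equation}
The timer and the band plans carry the \emph{fee} $F_n$, and tier plans carry no fee. The price of a plan is its electricity cost plus its fee. An EV therefore accepts a plan $y$ exactly when $V_n(y)$ is at least the fee.

\begin{algorithm}[h]
\caption{The algorithms $\pl(k)$ and $\dr$}
\begin{algorithmic}[1]
\STATE Set all ledgers to zero. For $\dr$, set $k=K$.
\FOR{each arriving EV}
\STATE Compute its list from its request and the setup.
\STATE $\pl(k)$: offer the available plan with the lowest price.
\STATE $\dr$: draw a uniformly random plan from the whole list. Post its price if it is available, and $+\infty$ otherwise.
\STATE If the EV accepts, serve it by that plan and make the plan's bookings.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Main Results}
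All constants hidden in the asymptotic notation are absolute.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:bounds}--\ref{as:order}:
\begin{enumerate}
\item[(i)] $\dr$ is an $O(\log2\theta)$-competitive one-draw algorithm.
\item[(ii)] For every $k\ge1$, $\pl(k)$ is a deterministic $O(\kappa^{1/k}+\log2\theta)$-competitive $k$-plan algorithm.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:analysis}. The next two theorems hold for arbitrarily small rates, and even if the operator sees the values and randomizes its decisions.

\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{as:bounds}--\ref{as:order}, suppose that $D^{\max}\ge\kappa^2$.
\begin{enumerate}
\item[(i)] Every online algorithm has competitive ratio $\Omega(\log2\theta)$.
\item[(ii)] Every $k$-plan algorithm has competitive ratio at least $\kappa^{1/k}/12$.
\end{enumerate}
\end{theorem}

Both parts of Theorem~\ref{thm:upper} are thus order-optimal when $D^{\max}\ge\kappa^2$. In particular, the timer is then order-optimal among single deterministic plans, although it ignores the tariff. Let $H_\rho=\lfloor\log\rho\rfloor+1$ and $H_\delta=\lfloor\log\delta\rfloor+1$.

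\begin{theorem}\label{thm:product}
Under a flat tariff and Assumptions~\ref{as:bounds}--\ref{as:small}, the competitive ratio is at least $H_\rho H_\delta/8$ in each of the following cases.
\begin{enumerate}
\item[(i)] Assumption~\ref{as:order} holds, and the algorithm gives every admitted EV at least $E_n/D_n$ units in its arrival slot.
\item[(ii)] Requests may be submitted in any order, and the algorithm is a $1$-plan algorithm.
\end{enumerate}
\end{theorem}

Case (i) covers all schedules with non-increasing rate, including full-rate charging from arrival and charging at the average rate. We use a form of the standard increasing-values argument for online knapsack~\cite{zhou}.

\begin{lemma}\label{lem:ladder}
Fix an online algorithm, a slot $t^*$ and a request sequence divided into consecutive phases. Give each phase $s$ a number $\nu_s>0$ that is at least twice the number of the preceding phase. Suppose that $V_n(y)\le\nu_sy_{t^*}$ whenever the algorithm serves an EV $n$ of phase $s$ by $y$. If $\opt_s$ is the optimum for the sequence stopped after phase $s$, then the competitive ratio is at least $\frac1{2C}\sum_s\opt_s/\nu_s$.
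\end{lemma}
\begin{proof}
Let $A_s$ be the expected welfare from phase $s$. It does not depend on whether later phases occur, and the capacity at $t^*$ gives $\sum_sA_s/\nu_s\le C$. For a $c$-competitive algorithm,
\[
\sum_s\frac{\opt_s}{\nu_s}\le c\sum_{s'}A_{s'}\sum_{s\ge s'}\frac1{\nu_s}\le2c\sum_{s'}\frac{A_{s'}}{\nu_{s'}}\le2cC.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) A \emph{rigid batch} consists of identical small EVs with $E=RD$ and total rate $C$. Suppose that $H$ successive rigid batches share a slot and that each has at least twice the welfare of the previous one. Lemma~\ref{lem:ladder}, with $\nu_s$ equal to the batch's welfare divided by $C$, gives a ratio of at least $H/2$. With $\mu\equiv1$, doubling $1+\beta$ gives $H=H_\rho$, and doubling the window length gives $H=H_\delta$.

For $\kappa$, let $D=D^{\max}$ and $\beta=0$. Set $\mu_t=1$ for $t<D$ and $\mu_t=\kappa$ for $t\ge D$. For $0\le a<D$, the window $[a,a+D)$ contains slot $D-1$, and its rigid batch has welfare $C(D+(\kappa-1)a)$. This grows from $CD$ to at least $\kappa CD/2$, by a factor of at most $2$ per step. Starting at $a=0$, repeatedly take the first batch that at least doubles the welfare. Successive ratios are below $4$, so this selects $H\ge\frac12\log\kappa$ batches. The largest of the three bounds is $\Omega(\log2\theta)$.

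(ii) Let $\eta=\kappa^{1/k}$, which we may assume exceeds $12$, and let $D=D^{\max}$. Put $s_j=\lfloor D/\eta^{2j}\rfloor\ge1$ for $0\le j\le k$, and $s_{k+1}=0$. Set $\mu_t=\eta^j$ for $s_{j+1}<t\le s_j$, so that $\mu_t\le\sqrt{D/t}$. All EVs have window $\{1,\dots,D\}$, $\beta=0$ and $E=R=C/Z$ for a large integer $Z$. They therefore share one list of at most $k$ plans.

The $k+1$ intervals $(2\eta^{j-1},2\eta^j]$, $0\le j\le k$, are disjoint. Choose $j$ so that no plan $y$ has $\mu(y)/E$ in the $j$th interval, and send $Zs_j$ EVs. Filling the first $s_j$ slots shows that
\[
\opt\ge Cs_j\eta^j\ge CD/(2\eta^j).
\]
Plans with $\mu(y)/E\le2\eta^{j-1}$ earn at most $2Cs_j\eta^{j-1}\le2CD/\eta^{j+1}$ in total. A plan with $\mu(y)/E>2\eta^j$ earns more than half of its welfare in slots with $\mu_t>\eta^j$, that is, in slots $t\le s_{j+1}$. By the capacity constraint, all such plans together earn at most
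\[
2C\sum_{t=1}^{s_{j+1}}\sqrt{D/t}\le4C\sqrt{Ds_{j+1}}\le4CD/\eta^{j+1}.
\]
Hence $\alg\le6CD/\eta^{j+1}\le(12/\eta)\opt$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
Let $\ell_j=2^jD^{\min}$ for $0\le j<H_\delta$. All EVs will have $E=R=C/(2Z)$ for a large integer $Z$. We first find nested windows $P_j$ of length $\ell_j$, a slot $t^*$, and numbers $\omega_j\ge0$ with $\sum_j\omega_j\ge H_\delta$, such that an admitted EV with window $P_j$ receives at least $\omega_jE/\ell_j$ at $t^*$.

In case (i), take $P_j=[0,\ell_j)$, $t^*=0$ and $\omega_j=1$. In case (ii), for $t\in[0,\ell_{H_\delta-1})$, let $P_j(t)$ be the interval $[i\ell_j,(i+1)\ell_j)$ containing $t$. Put $\omega_j(t)=\ell_jy_t/E$, where $y$ is the plan for that window. Each $\omega_j(t)$ has average $1$ over $t$, so some $t^*$ has $\sum_j\omega_j(t^*)\ge H_\delta$. Use the windows and numbers at this $t^*$.

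For $0\le i<H_\rho$ and each $j$ with $\omega_j>0$, form a batch of $Z\ell_j$ EVs with window $P_j$ and $1+\beta=2^i$. Put it in phase $s=\lceil\log(2^i\ell_j/\omega_j)\rceil$, and present the phases in increasing order. In case (i) all windows start at $0$, so Assumption~\ref{as:order} holds. The hypothesis of Lemma~\ref{lem:ladder} holds with $\nu_s=2^s$, because $2^iE\le2^s\omega_jE/\ell_j$.

A phase has at most one batch for each $j$. That batch needs energy $C\ell_j/2$ and fits in $P_j\setminus P_{j-1}$, where $P_{-1}=\emptyset$. So a whole phase can be served. The batch has welfare $2^iC\ell_j/2\ge C\omega_j\nu_s/4$. Summing over the batches gives $\sum_s\opt_s/\nu_s\ge CH_\rho H_\delta/4$, and the lemma finishes the proof.
\end{proof}

\section{Competitive Analysis}\label{sec:analysis}
\subsection{Roadmap for the Proof}
A \emph{run} is any execution in which each EV is either refused or offered one available plan at its price. This covers $\pl(k)$ and every outcome of $\dr$. In a run, let $u_n$ be the largest utility that EV $n$ could obtain from a plan available on its arrival, or $0$ if all these utilities are negative. The best plan need not be the one offered.

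\begin{lemma}\label{lem:valid}
Every list consists of at most $k$ schedules, and every run respects the capacity.
\end{lemma}

\begin{lemma}\label{lem:key}
Let $\Lambda=\max\{2,K/2^J\}$. Every run satisfies
\[
\opt\le O(r+\Lambda)\sum_nu_n+O(m+r+\Lambda K)\,\alg .
\]
\end{lemma}

These lemmas imply Theorem~\ref{thm:upper}. Observe that $\alg$ is the sum of the realized utilities and the fees paid, all of which are nonnegative.

For $\dr$ we have $k=K$, so $r=4$, $J=\lfloor K/2\rfloor$ and $\Lambda=2$. Given the past, a best available plan is drawn with probability at least $1/K$. Hence $\mathbb E\sum_nu_n\le K\,\mathbb E[\alg]$. Taking expectations in Lemma~\ref{lem:key} gives $\opt\le O(m)\,\mathbb E[\alg]$, which is part (i).

Under $\pl(k)$, EV $n$ realizes $u_n$, so $\sum_nu_n\le\alg$ and the ratio is $O(m+r+\Lambda K)$. If $k\le K^{2/3}$, then $\Lambda K\le2K^2=O(2^{K^{1/3}})=O(r)$. If $k>K^{2/3}$, then $k^2/(K+k)\ge K^{1/3}/2$, so $\Lambda=O(1)$. In both cases the ratio is $O(m+r)$, which is part (ii).

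\subsection{Proof of Lemma~\ref{lem:valid}}
The timer has $q\le D$ and $x\le R$. A tier plan has rate at most $2E/|W\cap S|\le R$. A band plan exists because $y^0$ satisfies its constraints.

There are $\lceil K/b\rceil-1$ tiers other than $S_0$. Each ample tier contributes one plan. There are at most $J+1$ band plans, and they occur only if some tier is scarce. Including the timer, the list thus has at most $\lceil K/b\rceil+J$ plans. This is at most $k$, since
\[
\frac Kb\le\frac{Kk}{K+k}=k-\frac{k^2}{K+k}\le k-J .
\]

All footprints in the main ledger have endpoints divisible by $g_0=\pw{D^{\min}}>D^{\min}/2$. If that ledger has reached $c_m$ somewhere on $I_n$, it has therefore done so at $g_0$ or more positions of $I_n$. As $x_n\ge E_n/D^{\max}$, this gives $F_n\ge2^mE_n/(2\delta)>\rho\kappa E_n$. By~\eqref{eq:value}, the EV then declines every plan that books in the main ledger.

Each booked rate is at most $C/16$. So the main ledger stays below $7C/16$, and every other ledger stays below $3C/16$. Each plan is covered by its bookings; for band plans, use $y^N\le y^0+z^N$. A slot belongs to one tier and one band, so its load is at most $13C/16$. \qed

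\subsection{Proof of Lemma~\ref{lem:key}}
We establish two facts about the plans and two about the ledgers, and then use them to bound the optimum.

\noindent\textbf{Properties of the plans.}
Let $e_n=x_n(\sigma_n+1)$. Up to a factor of two, this bounds the energy that any schedule can move away from the timer.

\begin{pro}\label{pro:timer}
Every schedule $y$ for a request satisfies:
\begin{enumerate}
\item[(a)] $y([a,a+s))\ge\frac x2\min\{s,D\}$ for every integer $s\ge2(\sigma+1)$;
\item[(b)] $\|(y-y^0)^+\|\le\min\{E,2e\}$.
\end{enumerate}
\end{pro}
\begin{proof}
If $s\ge D$, then (a) follows from $E=xq\ge xD/2$. The bound by $E$ in (b) is clear.

Suppose that $q=\lceil D/2\rceil$. Then $2(\sigma+1)\ge D$ and $E=xq\le e$, so both claims hold.

Otherwise $q=\lceil E/R\rceil\ge2$. From $E>R(q-1)$ we obtain $x\ge R/2$ and $RD-E<R(\sigma+1)$. For $2(\sigma+1)\le s<D$,
\[
y([a,a+s))\ge E-R(D-s)\ge R(s-\sigma-1)\ge xs/2 .
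\]
Also $\|(y-y^0)^+\|\le\sum_{t\in W}(R-y^0_t)=RD-E\le2e$.
\end{proof}

\begin{pro}\label{pro:band}
Every band plan satisfies $\mu(y^N)\ge G_N/10$.
\end{pro}
\begin{proof}
For a nonnegative vector $z$, put $\lambda(z)=\sum_i2^iz(B_i)\le\mu(z)$. Then $\lambda(z^N)\ge G_N/2$. If $\|z^N\|\le E$, some schedule lies between $z^N$ and $\max\{y^0,z^N\}$, and the claim follows.

Otherwise form a schedule $y\le z^N$ by keeping $E$ units of $z^N$, taken from bands in decreasing order of margin. If $B_i$ is the lowest band used, then $\lambda(y)\ge2^iE$. Each scarce band holds less than $2E$ units of $z^N$, so
\[
\lambda(z^N-y)\le2E\sum_{j\le i}2^j\le4\lambda(y).
\]
Hence $\mu(y^N)\ge\lambda(y)\ge\lambda(z^N)/5$.
\end{proof}

\noindent\textbf{Properties of the ledgers.}
Fix a run, a ledger and a level $c>0$. Let $\Omega$ be the set where the ledger is at least $c$ at the end of the run. Let $\Omega^{(n)}\subseteq\Omega$ be the corresponding set just before EV $n$ is processed. Obtain $\hO$ by extending each maximal interval $A$ of $\Omega$ by $25|A|$ positions on both sides. Then $|\hO|\le51|\Omega|$.

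The next proposition is the only place where we use the order of arrivals. It applies whether or not EV $n$ is admitted.

\begin{pro}\label{pro:geometry}
Suppose that, in this ledger, EV $n$ has window $[a,a+D)$, delay $\sigma$ and footprint $I$. If $I$ meets $\Omega^{(n)}$, there is an integer $h\ge1$ such that
\[
\sigma+1\le12h,\qquad|I\cap\Omega^{(n)}|\le7h,\qquad[a,a+24h)\subseteq\hO .
\]
\end{pro}
\begin{proof}
By Assumption~\ref{as:order}, earlier windows in this ledger start at or before $a$. Moreover, every footprint in~\eqref{eq:foot} has $\sigma<4g$ and $D+\pw D<3\pw D$. So each endpoint $\tau$ of an earlier footprint is a multiple of some power of two $g'\ge g_0$ with
\begin{equation}\label{eq:endpoint}
\tau-a<4g' .
\end{equation}

Let $t$ be the last position of $I\cap\Omega^{(n)}$, and put $h=\pw{\max\{g_0,(t-a)/3\}}$. Then $t<a+6h$. Let $[ih,(i+1)h)$ be the block containing $t$. We claim that the ledger is constant on this block when EV $n$ arrives. If not, an earlier footprint has an endpoint $\tau$ with $ih<\tau<(i+1)h$. Since $h$ does not divide $\tau$, we have $g'\le h/2$. Thus $h>g_0$, which forces $t-a\ge3h$. But then $\tau-a>t-h-a\ge2h\ge4g'$, contradicting~\eqref{eq:endpoint}. Therefore $t$ lies in an interval of $\Omega$ of length at least $h$.

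The left endpoint of $I$ satisfies $a+\sigma-g<\alpha\le t$. If $g=g_0$, then $\sigma<4g_0\le4h$ and $\alpha>a-h$. If $g>g_0$, then $g\le\sigma/2$, so $\alpha>a+\sigma/2$ and $\sigma<2(t-a)<12h$. In both cases,
\[
\sigma+1\le12h\qquad\text{and}\qquad a-h<\alpha\le t<a+6h .
\]
Hence $|I\cap\Omega^{(n)}|\le7h$, and every position of $[a,a+24h)$ is within distance $25h$ of $t$.
\end{proof}

Write $\Omega_l$ for the set at level $c_l$ in the main ledger, and $\Omega_X$ for the set at level $C/8$ in the ledger of a tier or band $X$. In the latter ledgers $2(\sigma+1)\ge D$, so Proposition~\ref{pro:geometry} gives
\begin{equation}\label{eq:closed}
X\text{ is closed for EV }n\quad\Longrightarrow\quad W_n\cap X\subseteq\hO_X .
\end{equation}

\begin{pro}\label{pro:account}
With the last two sums taken over tiers and bands, respectively,
\[
\sum_{l=0}^m2^l\Delta_l|\Omega_l|\le10\,\alg,\qquad
\frac C8\sum_S\lambda(S)|\Omega_S|\le6\,\alg,\qquad
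\frac C8\sum_B\lambda(B)|\Omega_B|\le30\,\alg .
\]
\end{pro}
\begin{proof}
A booking in the main ledger adds total mass $x_n|I_n|\le(2E_n/D_n)\cdot3D_n=6E_n$. By~\eqref{eq:value}, $\Delta_0|\Omega_0|\le6\,\alg$. In the same way, a tier plan adds mass at most $6E_n$ to the ledger of $S$ and earns at least $\lambda(S)E_n$, which gives the second inequality. A band plan adds mass at most $3R_n|W_n\cap B|$ to each of its band ledgers. Weighted by $\lambda(B)$, these masses sum to at most $3G_N\le30V_n(y^N)$ by Proposition~\ref{pro:band}. This gives the third inequality.

Now let $l\ge1$ and $t\in\Omega_l$. Consider the bookings made at $t$ while the ledger's value there lay in $[c_{l-1},c_l)$. By Assumption~\ref{as:small}, they total at least $\Delta_l-C/(16m)\ge\Delta_l/2$. Each paid at least $2^{l-1}$ per unit for position $t$. Different levels count different bookings at $t$. Thus $\sum_{l\ge1}2^l\Delta_l|\Omega_l|$ is at most four times the fees paid, and hence at most $4\,\alg$.
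\end{proof}

\noindent\textbf{Bounding the fees.}
Fix an optimal solution with schedules $y_n^*$. From now on, $n$ ranges over the EVs that it serves. Define
\[
Q_n(j)=\sum_{l=0}^{j}2^l\,y_n^*(\hO_l),\qquad0\le j\le m .
\]
The optimum respects the capacity, so $\sum_ny_n^*(\hO_l)\le51C|\Omega_l|$. Proposition~\ref{pro:account} and the three choices of $\Delta_l$ give
\begin{equation}\label{eq:Q}
\sum_nQ_n(0)=O(\alg),\qquad\sum_nQ_n(K)=O(K\,\alg),\qquad\sum_nQ_n(m)=O(m\,\alg).
\end{equation}

Suppose that $I_n$ meets $\Omega_l^{(n)}$. Take $h$ from Proposition~\ref{pro:geometry}, and apply Proposition~\ref{pro:timer}(a) with $s=24h$. This gives $y_n^*(\hO_l)\ge\frac{x_n}2\min\{24h,D_n\}$. Since $|I_n\cap\Omega_l^{(n)}|\le\min\{7h,3D_n\}$ and $\sigma_n+1\le\min\{12h,D_n\}$, we obtain
\begin{equation}\label{eq:local}
x_n|I_n\cap\Omega_l^{(n)}|\le6y_n^*(\hO_l),\qquad e_n\le2y_n^*(\hO_l).
\end{equation}
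The first inequality also holds when the intersection is empty. By~\eqref{eq:fee}, $F_n=\sum_l2^lx_n|I_n\cap\Omega_l^{(n)}|$. It follows that
\begin{equation}\label{eq:F}
F_n\le6Q_n(m),\qquad\min\{F_n,2^je_n\}\le6Q_n(j)\quad(0\le j\le m).
\end{equation}
For the second claim, if $I_n$ meets $\Omega_j^{(n)}$, use the bound on $e_n$ in~\eqref{eq:local}. Otherwise only levels below $j$ contribute to $F_n$.

\noindent\textbf{Bounding the optimum.}
Put $f_n=(y_n^*-y_n^0)^+\le y_n^*$. By~\eqref{eq:value}, and because the timer is always available,
\begin{equation}\label{eq:split}
V_n(y_n^*)\le V_n(y_n^0)+\mu(f_n),\qquad E_n\le V_n(y_n^0)\le u_n+F_n .
\end{equation}
Equations~\eqref{eq:Q} and~\eqref{eq:F} now give
\begin{equation}\label{eq:base}
\sum_nV_n(y_n^0)\le\sum_nu_n+O(m\,\alg).
\end{equation}
It remains to bound $\sum_n\mu(f_n)$. For each EV, we divide its window into five parts.

\noindent\textbf{Case (i): the tier $S_0$.}
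These slots contribute at most $r\|f_n\|$. By Proposition~\ref{pro:timer}(b), \eqref{eq:split} and~\eqref{eq:F},
\[
\|f_n\|\le\min\{u_n+F_n,2e_n\}\le u_n+12Q_n(0).
\]
The total is at most $r\sum_nu_n+O(r\,\alg)$.

\noindent\textbf{Case (ii): open ample tiers.}
If there are any, let $S$ be the highest. Its plan is available and has no fee, so $u_n\ge\lambda(S)E_n$. All these tiers together contribute at most $r\lambda(S)E_n\le ru_n$.

\noindent\textbf{Case (iii): closed ample tiers.}
By~\eqref{eq:closed}, the energy counted in a tier $S$ lies in $\hO_S$. The capacity constraint and Proposition~\ref{pro:account} bound the total over all EVs by
\[
\sum_Sr\lambda(S)\,C|\hO_S|=O(r\,\alg).
\]

\noindent\textbf{Case (iv): scarce bands ranked before the first closed one.}
If no scarce band is closed, this case includes all of them. Suppose that it includes $N'\ge1$ bands, and let $N=\min\{\pw{N'},2^J\}$. The plan $y^N$ is available. Since $N'\le K$, we have $N'/N\le\Lambda$, and the ranking gives $G_{N'}\le\Lambda G_N$. By the rate limit and Proposition~\ref{pro:band}, these bands contribute at most
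\[
2G_{N'}\le20\Lambda\,V_n(y^N)\le20\Lambda(u_n+F_n).
\]
They also contribute at most $\kappa\|f_n\|\le2\cdot2^Ke_n$. Their contribution is therefore at most
\[
20\Lambda\bigl(u_n+\min\{F_n,2^Ke_n\}\bigr)\le20\Lambda\bigl(u_n+6Q_n(K)\bigr).
\]
By~\eqref{eq:Q}, the total is at most $20\Lambda\sum_nu_n+O(\Lambda K\,\alg)$.

\noindent\textbf{Case (v): the remaining scarce bands.}
Fix two bands $B$ and $B'$, possibly equal. Consider the EVs whose first closed scarce band is $B$ and for which $B'$ is a scarce band ranked no earlier than $B$. By the ranking and~\eqref{eq:closed}, each of them satisfies
\[
\lambda(B')|W_n\cap B'|\le\lambda(B)|W_n\cap B|,\qquad W_n\cap B\subseteq\hO_B .
\]
Let $A$ be the union of their windows. A minimal subfamily of these intervals with union $A$ covers each slot at most twice. Summing over that subfamily gives
\[
\lambda(B')|A\cap B'|\le2\lambda(B)|A\cap B|\le2\lambda(B)|\hO_B| .
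\]
In $B'$, these EVs together contribute at most $2\lambda(B')\,C|A\cap B'|\le4C\lambda(B)|\hO_B|$. Summing over the $K$ choices of $B'$ and then over $B$ gives $O(K\,\alg)$, by Proposition~\ref{pro:account}.

The five cases cover every window. Adding them to~\eqref{eq:base} and using~\eqref{eq:split} proves Lemma~\ref{lem:key}.~\qed

\section{Related Work}\label{sec:related}
The closest work is that of Bostandoost et al.~\cite{source}, from which we take the model. Their schedules depend on the load, as do those of Sun et al.~\cite{sun20} for fractional demands. The terms $\log\rho$ and $\log\delta$ in Theorem~\ref{thm:lower}(i) are classical~\cite{zhou,lt}. They also form the lower bound in~\cite{source}, which is argued for zero electricity cost. Ghosh and Aggarwal~\cite{ga} offer menus of contracts that differ in energy and deadline. The plans on our lists all deliver the same service.

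A second line of work treats inflexible jobs, for which there is no schedule to choose. Sun et al.~\cite{sun22} give an order-optimal algorithm for the online knapsack problem with departures. Ekbatani et al.~\cite{efkn} obtain the sharp leading term $\ln(\rho\delta)$ for large capacities and no resource cost. Exponentially growing congestion prices go back to Awerbuch, Azar and Plotkin~\cite{aap}, and our split of welfare into utilities and fees is the usual primal-dual accounting~\cite{bn}. The average-rate rule was analyzed for speed scaling by Yao, Demers and Shenker~\cite{yds}. Azar et al.~\cite{azar} set aside the last part of a job's window for a different purpose, namely to make commitments before the deadline. Dyadic rounding and the enlargement of level sets are standard covering tools.

Our question has an analogue in network routing. Oblivious routing~\cite{racke} chooses paths without seeing the load. R\"acke and Ros\'en~\cite{rr} obtain a polylogarithmic ratio for call control with admission decisions that inspect a single path. Semi-oblivious routing~\cite{hkl} fixes a list of paths in advance, and Zuzic, Haeupler and Roeyskoe~\cite{zhr} show that, for small $k$, lists of $k$ paths give a worst-case congestion ratio $n^{\Theta(1/k)}$ for $\{0,1\}$-demands on $n$ vertices. The idea of trading list size against performance comes from this literature. Those results do not treat rate limits, values and tariffs, and we know of no earlier bound for load-oblivious schedules in the present model.

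\section{Conclusions}\label{sec:conclusion}
When small EVs report on arrival and the tariff is known, scheduling need not respond to the load for posted prices to achieve a logarithmic competitive ratio. A timer suffices under a flat tariff, and one random plan suffices under any admissible tariff. With $k$ fixed plans, the additional cost is of order $\kappa^{1/k}$, and it cannot be avoided when stays span enough slots.

Two questions remain open. We do not know the best leading constant for load-oblivious scheduling. We also do not know whether a random plan can avoid the product lower bound when requests are booked in advance.

\end{document}
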